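# Generalized Multivalued Variational Inequalities: Strong Convergence and a Sharp Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study Noor's generalized multivalued variational inequality for operators $T,A,V,g$ in a Hilbert space, without strong monotonicity. We assume that $g$ has a Lipschitz inverse, that values of $T$ and $AV$ can be continued monotonically with opposite constants, and that the constraint set is bounded or a coercivity condition holds. The operator $T$ has closed convex values and is upper hemicontinuous and bounded on bounded sets, but may be discontinuous. The operator $AV$ has compact, possibly nonconvex, values, and its monotone continuations obey a modulus $\omega$. We prove that all such problems are solvable if and only if $\liminf_{t\to0}\omega(t)/\sqrt t=0$. In that case a deterministic projection algorithm converges strongly to a solution. For Lipschitz $A$ and $V$ whose constants satisfy a nonstrict inequality, a second algorithm converges strongly in all four unknowns of the Wiener-Hopf equation.

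**Keywords**—Variational inequalities, Wiener-Hopf equations, Nonconvex values, Iterative algorithms, Strong convergence.

## 1. INTRODUCTION

Noor [1] reduced the generalized multivalued variational inequality, problem (2.1) below, to a Wiener-Hopf equation, and solved it by a contraction argument with the selections of Nadler [2]. In his main result [1, Theorem 3.2], $T$ and $g$ are strongly monotone with constants $\alpha,\sigma$ and Lipschitz with constants $\beta,\delta$, while $A$ and $V$ are Lipschitz with constants $\gamma,\eta$. His conditions on the step $\rho>0$ serve to guarantee

$$k+\sqrt{1-2\rho\alpha+\rho^2\beta^2}+\rho\gamma\eta<1,\qquad k=2\sqrt{1-2\sigma+\delta^2}. \tag{1.1}$$

The Lipschitz condition on $T$ is imposed on all pairs of values, so it forces $T$ to be single-valued.

Three lines of work go beyond such contraction arguments.

- When monotonicity holds for *all* pairs of values, iterative regularization converges strongly (Bruck [3]). Proximal methods are also available for monotone pairs of operators [4,5].
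- The relaxed one-sided Lipschitz condition [6] asks only that each value have *some* monotone continuation. Beyn and Rieger [7] and Rieger and Weth [8] obtained solvability theorems and algorithms under this condition, for convex values and a constant corresponding to strong monotonicity.
- For multivalued nonexpansive maps, the classical strong convergence theorems assume that fixed points are endpoints, or use a substitute for this condition; see [9–11].

In this paper, we assume only the existence of monotone continuations, and the total monotonicity constant is zero. The convex-valued term $T$ may be discontinuous. For the nonconvex term $AV$ we find the exact amount of continuity needed. Under hypotheses (H1)–(H4) below, a Hölder exponent greater than $1/2$ gives existence and strong convergence (Theorem 3.1), while at exponent $1/2$ existence fails already in $\mathbb R^3$ (Theorem 3.2). These two theorems in fact decide the question for every modulus of continuity. Theorem 3.3 gives convergence in all four unknowns, under hypotheses strictly weaker than those of [1]. To our knowledge, the threshold and the convergence theorems in this generality are new.

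The method draws on several known ideas. Its basic step and gap function are those of the perturbed best response dynamics; see Hofbauer and Sandholm [12]. The regularization is centred at a point built from a series of moving anchors. This device was suggested by the Borwein–Preiss principle [13] and by the convergence game of Malý and Zelený, studied in [14]. The operator $T$ is averaged over a list of samples, of which one is updated at a time, as in block-coordinate Frank–Wolfe methods [15]. That sample is chosen by the method of conditional expectations.

Section 2 contains the problem and the hypotheses. The algorithms and their analysis are in Section 3.

## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed and convex. We write $C(H)$ for the nonempty compact subsets of $H$, $M$ for the Hausdorff metric, $P_K$ for the projection onto $K$, and $Q_K=I-P_K$.

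Let $A,g:H\to H$, $T:H\to2^H$ and $V:H\to C(H)$. We seek $u\in H$, $w\in T(u)$ and $y\in V(u)$ with $g(u)\in K$ and

$$\langle w+Ay,\,v-g(u)\rangle\ge0\quad\text{for all }v\in K. \tag{2.1}$$

**Special Cases**

**CASE I.** For $g=I$ and $A=0$, (2.1) is the variational inequality of the multivalued operator $T$.

**CASE II.** For $T=0$ and $g=A=I$, it is the variational inequality of $V$, whose values need not be convex or connected.

**CASE III.** Let $T=g=I$, $A=-I$ and $V=N\circ P_K$, where $N$ maps points of $K$ to compact subsets of $K$. Then (2.1) is the fixed point problem $u\in N(u)$.

For fixed $\rho>0$, the associated Wiener-Hopf equation is

$$g(u)=P_Kz,\qquad w+\rho^{-1}Q_Kz=-Ay,\qquad w\in T(u),\quad y\in V(u). \tag{2.2}$$

**Lemma 2.1.** *For $z,z'\in H$ and $v\in K$,*

$$\langle Q_Kz,\,v-P_Kz\rangle\le0,\qquad \tfrac12\|Q_Kz'\|^2-\tfrac12\|Q_Kz\|^2\ge\langle Q_Kz,\,z'-z\rangle. \tag{2.3}$$

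**Proof.** The first inequality is the usual characterization of the projection. The left side of the second is at least $\langle Q_Kz,Q_Kz'-Q_Kz\rangle$. Now apply the first with $v=P_Kz'$. ∎

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\to0$.

**Definition 2.1.** Let $c\in\mathbb R$. An operator $F$ with nonempty values is *$c$-monotone by selection* with respect to $g$ if, for all $u,u'$ and every $f\in F(u)$, some $f'\in F(u')$ satisfies

$$\langle f'-f,\,g(u')-g(u)\rangle\ge c\|g(u')-g(u)\|^2. \tag{2.4}$$

It is so *with modulus $\omega$* if $f'$ can be chosen to satisfy both (2.4) and

$$\|f'-f\|\le\omega(\|u'-u\|). \tag{2.5}$$

For $g=I$, (2.4) is the relaxed one-sided Lipschitz condition on $-F$. Our algorithms use these continuations in the way that the algorithm of [1] uses Nadler's selections.

**Definition 2.2.** An operator $F$ is *upper hemicontinuous* if $u\mapsto\sup_{f\in F(u)}\langle f,e\rangle$ is upper semicontinuous for every $e$.

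We use the following hypotheses. Here $c$ is a single real number, and monotonicity is taken with respect to $g$.

**(H1)** The map $g$ is a bijection, and $g^{-1}$ is Lipschitz with constant $\ell>0$.

**(H2)** The operator $T$ has nonempty closed convex values, is bounded on bounded sets, is upper hemicontinuous, and is $c$-monotone by selection.

**(H3)** The map $A$ is continuous, and $AV$ is $(-c)$-monotone by selection with modulus $\omega$.

**(H4)** There are $v^*\in K$ and $R>0$ such that $\langle w+Ay,g(u)-v^*\rangle>0$ whenever $g(u)\in K$, $\|g(u)-v^*\|=R$, $w\in T(u)$ and $y\in V(u)$.

If $K$ is bounded, (H4) holds vacuously for large $R$. For $g=I$ and $c=0$, (H2) admits every everywhere defined maximal monotone operator that is bounded on bounded sets. It also admits the sum of such an operator and a fixed nonempty bounded closed convex set, which is generally not monotone.

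We also consider a Lipschitz form of (H3).

**(H3′)** The map $A$ is $\gamma$-Lipschitz and $M(V(u),V(u'))\le\eta\|u-u'\|$, where $\gamma,\eta>0$ and $\gamma\eta\ell\le c$.

**Lemma 2.2.** *(a) Hypotheses (H1) and (H3′) imply (H3) with $\omega(t)=\gamma\eta t$. If also (H2) holds and $\gamma\eta\ell<c$, then (H4) holds.*

*(b) The assumptions of [1, Theorem 3.2], with (1.1), imply (H1), (H2), (H3′) and (H4).*

**Proof.** (a) Given $y\in V(u)$, a nearest point $y'\in V(u')$ satisfies

$$\|Ay'-Ay\|\le\gamma\eta\|u'-u\|\le\gamma\eta\ell\|g(u')-g(u)\|.$$

This gives (H3). Now fix $v^*=g(u^*)\in K$, and let $m$ bound the norms of the elements of $T(u^*)+AV(u^*)$. If $\|g(u)-v^*\|=R$, continuing $w$ and $y$ from $u$ to $u^*$ gives

$$\langle w+Ay,g(u)-v^*\rangle\ge(c-\gamma\eta\ell)R^2-mR.$$

The right side is positive for large $R$.

(b) The map $I-g$ is Lipschitz with constant $k/2<1$. Hence (H1) holds with $\ell=(1-k/2)^{-1}$. The operator $T$ is single-valued and Lipschitz, and $I-\rho T$ has Lipschitz constant $t=\sqrt{1-2\rho\alpha+\rho^2\beta^2}$. For $d=g(u')-g(u)$ we get

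$$\|d-\rho(Tu'-Tu)\|\le(k/2+t)\ell\|d\|.$$

Taking the inner product with $d$ yields (H2) with $c=\ell(1-k-t)/\rho$. By (1.1), $c>\gamma\eta\ell$, so (a) applies. ∎

## 3. MAIN RESULTS

We first reduce the problem to a bounded set. Under (H4), put

$$K_0=\{v\in K:\|v-v^*\|\le R\}.$$

**Lemma 3.1.** *Assume (H4). If $(u,w,y)$ solves (2.1) with $K_0$ in place of $K$, then it solves (2.1), and $z=g(u)-\rho(w+Ay)$ gives a solution of (2.2).*

**Proof.** Testing with $v^*$ and using (H4) gives $\|g(u)-v^*\|<R$. For $v\in K$, the point $g(u)+t(v-g(u))$ therefore lies in $K_0$ for small $t>0$. This proves (2.1). The characterization of the projection then gives $g(u)=P_Kz$, and (2.2) follows as in [1, Theorem 3.1]. ∎

The decisive condition on the modulus is

$$\liminf_{t\downarrow0}\frac{\omega(t)}{\sqrt t}=0. \tag{3.1}$$

It enters through the choice of steps. Given a nonincreasing sequence $\kappa_n\in(0,1/2]$, define

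$$\mu_0=1,\qquad\mu_{n+1}=(1+\kappa_n/2)\mu_n.$$

Since $\mu_n^{-1}-\mu_{n+1}^{-1}=\kappa_n/(2\mu_{n+1})$, we always have $\sum\kappa_n/\mu_n<\infty$. We call the steps *admissible* for a modulus $\omega$ and a number $D>0$ if

$$\sum_n\kappa_n=\infty,\qquad\sum_n\left(\mu_n^3\kappa_n^{4/3}+\mu_n^2\,\omega(D\kappa_n)^2\right)<\infty. \tag{3.2}$$

In that case $\kappa_n\to0$ and $\mu_n\to\infty$.

**Lemma 3.2.** *Under (3.1), admissible steps exist for every $D$. If $\omega(t)=O(t^\nu)$ as $t\to0$, with $1/2<\nu\le1$, one may take*

$$\kappa_n=\frac{2s}{n+1},\qquad0<s<\min\{1/9,\ \nu-1/2\}, \tag{3.3}$$

*and then $\mu_n$ is of exact order $n^s$.*

**Proof.** By (3.1), there is a nonincreasing sequence $t_j\in(0,1/2]$, $j\ge0$, with

$$t_j^{1/3}\le2^{-4j},\qquad\omega(Dt_j)^2\le2^{-3j}t_j.$$

Set $\kappa_n=t_j$ when $2^j\le\mu_n<2^{j+1}$. If $\mu_n$ were bounded, the steps would be bounded away from zero, which would force $\mu_n\to\infty$. Hence $\mu_n\to\infty$ and $\sum\kappa_n=\infty$. The general term of the second series in (3.2) is at most $24\kappa_n/\mu_n$, so that series converges.

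For (3.3), $\mu_n=\prod_{m=1}^n(1+s/m)$ has order $n^s$. The general term is then $O(n^{3s-4/3}+n^{2s-2\nu})$, which is summable. ∎

Both of our algorithms are instances of one scheme. Let $X$ be a real Hilbert space, and let $E\subset X$ be nonempty, closed and convex, with diameter at most $D$. Let $\Phi:E\to2^X$ be $0$-monotone by selection with respect to the identity. Let $N_n$ be the largest power of two not exceeding $\kappa_n^{-2/3}$. Then $N_n$ divides $N_{n+1}$, and $N_n\kappa_n\le1$.

**BASIC SCHEME.** At step $n$ we hold a point $x_n\in E$, a vector $h_n\in X$, anchors $p_{n,j}\in E$ for $j\ge1$, and a list of $N_n$ samples $(\xi_i,f_i)$ with $\xi_i\in E$ and $f_i\in\Phi(\xi_i)$. Initially all anchors and all $\xi_i$ equal $x_0$.

*(i) Projection.* Compute

$$\bar f_n=\frac1{N_n}\sum_if_i,\qquad q_n=\sum_{j\ge1}5^{-j}p_{n,j},\qquad\zeta_n=-q_n-\mu_n(\bar f_n+h_n),$$

$$v_n=P_E\zeta_n,\qquad x_{n+1}=x_n+\kappa_n(v_n-x_n). \tag{3.4}$$

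*(ii) Anchors.* Let $\chi_{n,j}=1$ if $2^j\le\mu_n$ and $\|x_n-p_{n,j}\|>2^{-j}$. Otherwise let $\chi_{n,j}=0$. Set

$$p_{n+1,j}=p_{n,j}+\kappa_n\chi_{n,j}(x_n-p_{n,j}).$$

*(iii) Samples.* For each $i$, consider moving only the $i$th sample point. That is, put $\xi_i^{(i)}=\xi_i+N_n\kappa_n(v_n-\xi_i)$ and $\xi_m^{(i)}=\xi_m$ for $m\ne i$. Choose the first $i$ that minimizes

$$J_n(i)=\frac1{N_n}\sum_m\left(\mu_{n+1}^3\|\xi_m^{(i)}-x_{n+1}\|^2+\mu_{n+1}\langle f_m,\xi_m^{(i)}-x_{n+1}\rangle\right).$$

Replace $(\xi_i,f_i)$ by $(\xi_i^{(i)},f')$, where

$$f'\in\Phi(\xi_i^{(i)}),\qquad\langle f'-f_i,\ \xi_i^{(i)}-\xi_i\rangle\ge0. \tag{3.5}$$

Then replace every sample by $N_{n+1}/N_n$ copies of itself. This copying changes no average over the list.

*(iv) Continuous term.* Take a vector $h_{n+1}$ with

$$\langle h_{n+1}-h_n,\,x_{n+1}-x_n\rangle\ge0,\qquad\|h_{n+1}-h_n\|\le\omega_1(\|x_{n+1}-x_n\|), \tag{3.6}$$

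where $\omega_1$ is a fixed modulus.

Each step uses one projection and one new value of $\Phi$. At most $\log_2\mu_n$ anchors differ from $x_0$, so $q_n$ is obtained by a finite computation.

To apply the scheme to (2.1), put $F(x)=T(g^{-1}x)-cx$.

**CASE I.** Under (H3), we work directly in $H$.

**ALGORITHM 3.1.** Run the scheme with $X=H$, $E=K_0$ and $\Phi=F$, setting

$$u_n=g^{-1}(x_n),\qquad h_n=Ay_n+cx_n,\qquad w_n=\bar f_n+cx_n.$$

Here $y_0\in V(u_0)$ is arbitrary, and $y_{n+1}\in V(u_{n+1})$ is chosen so that $Ay_{n+1}$ continues $Ay_n$ as in (H3). Thus (3.6) holds with $\omega_1(t)=\omega(\ell t)+|c|t$. Use steps admissible for $\omega_1$ and $D$.

**CASE II.** Under (H3′), we also treat $w$ and $y$ as variables. Let $B_1$ be the closed ball with centre $v^*$ and radius $R+1$. Let $B_2$ be the closed ball with centre $0$ and radius $R'$, where $R'$ is strictly larger than the norms of all elements of the bounded sets $F(B_1)$ and $V(g^{-1}K_0)$. Put $\lambda=\gamma/(\eta\ell)$.

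**ALGORITHM 3.2.** Run the scheme in $X=H^4$, writing $x=(x^1,x^2,x^3,x^4)$, with

$$E=K_0\times B_1\times B_2\times B_2,\qquad\Phi(x)=\{0\}\times F(x^2)\times\{0\}\times\{0\},\qquad\kappa_n=\frac1{5(n+1)},$$

$$h_n=\left(cx_n^1+x_n^3+Ax_n^4,\ \ -x_n^3,\ \ x_n^2-x_n^1,\ \ \lambda(x_n^4-y_n)\right).$$

Here $u_n=g^{-1}(x_n^1)$, and the points $y_n\in V(u_n)$ satisfy $\|y_{n+1}-y_n\|\le M(V(u_{n+1}),V(u_n))$. Set

$$w_n=x_n^3+cx_n^1,\qquad z_n=g(u_n)-\rho(w_n+Ay_n).$$

Condition (3.6) is verified for this algorithm in the proof of Theorem 3.3. In both algorithms, $w_n$ approximates a value of $T$ and need not belong to $T(u_n)$.

The next lemma is the main step in the convergence analysis.

**Lemma 3.3.** *Suppose that $\Phi(E)$ and $\{h_n\}$ are bounded and that the steps are admissible for $\omega_1$ and $D$. Then $x_n$ converges strongly to some $x\in E$, and*

$$\sup_{v\in E}\langle\bar f_n+h_n,\ x_n-v\rangle=O(1/\mu_n). \tag{3.7}$$

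*If $\Phi$ is also upper hemicontinuous with closed convex values, then every weak cluster point of $\{\bar f_n\}$ lies in $\Phi(x)$.*

**Proof.** Let $b$ bound the norms of the elements of $\Phi(E)$. Write $\Delta$ for the forward difference in $n$, and put

$$r_n=v_n-x_n,\qquad\varepsilon_n=\mu_n^3\kappa_n^{4/3}+\mu_n^2\,\omega_1(D\kappa_n)^2+\kappa_n/\mu_n.$$

Then $\sum\varepsilon_n<\infty$. All iterates, anchors and sample points stay in $E$, since they are updated by convex combinations. Only one sample changes at each step, so

$$\Delta x_n=\kappa_nr_n,\qquad\|\Delta\bar f_n\|\le\frac{2b}{N_n}\le4b\kappa_n^{2/3},\qquad\|\Delta h_n\|\le\omega_1(D\kappa_n). \tag{3.8}$$

Constants implied by $O(\cdot)$ do not depend on $n$. We construct a Lyapunov function in three parts.

*Step 1: the projection.* Define

$$W_n=\tfrac12\|\zeta_n-x_n\|^2-\tfrac12\|Q_E\zeta_n\|^2\ge0.$$

Expand the first square and apply (2.3) to the second, noting that $Q_E\zeta_n=\zeta_n-v_n$. This gives

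$$\Delta W_n\le\langle\Delta\zeta_n,r_n\rangle-\kappa_n\langle\zeta_n-x_n,r_n\rangle+\tfrac12\|\Delta\zeta_n-\kappa_nr_n\|^2.$$

By the definitions of $\zeta_n$ and $\mu_n$,

$$\Delta\zeta_n=\tfrac{\kappa_n}2(\zeta_n+q_n)-\Delta q_n-\mu_{n+1}(\Delta\bar f_n+\Delta h_n).$$

We have $\|\zeta_n+q_n\|=O(\mu_n)$ and $\|\Delta q_n\|=O(\kappa_n)$. Together with (3.8), this shows that $\|\Delta\zeta_n-\kappa_nr_n\|^2=O(\varepsilon_n)$. Also, $\langle\zeta_n-x_n,r_n\rangle\ge\|r_n\|^2$ by (2.3), and $\langle\Delta h_n,r_n\rangle\ge0$ by (3.6). Substitution yields

$$\Delta W_n\le-\tfrac{\kappa_n}2\|r_n\|^2+\tfrac{\kappa_n}2\langle x_n+q_n,r_n\rangle-\langle\Delta q_n,r_n\rangle-\mu_{n+1}\langle\Delta\bar f_n,r_n\rangle+O(\varepsilon_n). \tag{3.9}$$

*Step 2: the anchors.* Define

$$\Psi_n=\tfrac12\|x_n\|^2+\langle q_n,x_n\rangle-\tfrac12\sum_j5^{-j}\|p_{n,j}\|^2,\qquad G_n=\sum_j5^{-j}\chi_{n,j}\|x_n-p_{n,j}\|^2.$$

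The sequence $\Psi_n$ is bounded. Expanding, we find

$$\begin{aligned}\Delta\Psi_n&=\kappa_n\langle x_n+q_n,r_n\rangle+\sum_j5^{-j}\langle x_n-p_{n,j},\Delta p_{n,j}\rangle+O(\kappa_n^2)\\&=\kappa_n\langle x_n+q_n,r_n\rangle+\kappa_nG_n+O(\kappa_n^2).\end{aligned}$$

Since $\sum_j5^{-j}=1/4$, the Cauchy–Schwarz inequality gives $\|\Delta q_n\|\le\frac12\kappa_n\sqrt{G_n}$. Hence

$$|\langle\Delta q_n,r_n\rangle|\le\tfrac{\kappa_n}4(G_n+\|r_n\|^2).$$

Combining these facts with (3.9), we obtain

$$\Delta\left(W_n-\tfrac12\Psi_n\right)\le-\tfrac{\kappa_n}4(\|r_n\|^2+G_n)-\mu_{n+1}\langle\Delta\bar f_n,r_n\rangle+O(\varepsilon_n). \tag{3.10}$$

*Step 3: the samples.* For the list held at step $n$, define

$$S_n=\frac1{N_n}\sum_m\|\xi_m-x_n\|^2,\qquad Y_n=\frac1{N_n}\sum_m\langle f_m,\xi_m-x_n\rangle,\qquad U_n=\mu_n^3S_n+\mu_nY_n.$$

Then

$$\mu_n|Y_n|\le\mu_nb\sqrt{S_n}\le\tfrac12\mu_n^3S_n+\frac{b^2}{2\mu_n}. \tag{3.11}$$

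Fix $m$, and let $i$ be uniformly distributed on $\{1,\dots,N_n\}$. The vector $\xi_m^{(i)}-x_{n+1}$ has mean $(1-\kappa_n)(\xi_m-x_n)$. Its variance is

$$(N_n-1)\kappa_n^2\|v_n-\xi_m\|^2\le D^2\kappa_n^{4/3}.$$

A minimum does not exceed an average, so

$$\min_iJ_n(i)\le\mu_{n+1}^3(1-\kappa_n)^2S_n+\mu_{n+1}(1-\kappa_n)Y_n+D^2\mu_{n+1}^3\kappa_n^{4/3}.$$

For $0\le\kappa\le1$ we have

$$(1+\kappa/2)^2(1-\kappa)\le1,\qquad1-\kappa\le(1+\kappa/2)(1-\kappa)\le1-\kappa/2.$$

Using these inequalities and then (3.11), we get

$$\min_iJ_n(i)\le U_n-\tfrac{\kappa_n}2\mu_n^3S_n+\kappa_n\mu_n|Y_n|+O(\varepsilon_n)\le U_n+O(\varepsilon_n).$$

Now let $i$ be the chosen index. Since $\Delta\bar f_n=(f'-f_i)/N_n$,

$$U_{n+1}=J_n(i)+\mu_{n+1}\langle\Delta\bar f_n,\ \xi_i^{(i)}-x_{n+1}\rangle.$$

The vector $v_n-\xi_i^{(i)}$ is a nonnegative multiple of $\xi_i^{(i)}-\xi_i$. Thus (3.5) implies

$$\langle\Delta\bar f_n,\ \xi_i^{(i)}-x_{n+1}\rangle\le\langle\Delta\bar f_n,\ v_n-x_{n+1}\rangle=(1-\kappa_n)\langle\Delta\bar f_n,r_n\rangle.$$

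By (3.8), $\mu_{n+1}\kappa_n\|\Delta\bar f_n\|=O(\varepsilon_n)$. We conclude that

$$\Delta U_n\le\mu_{n+1}\langle\Delta\bar f_n,r_n\rangle+O(\varepsilon_n). \tag{3.12}$$

*Step 4: summation.* Put $\Lambda_n=W_n-\frac12\Psi_n+U_n$. When (3.10) and (3.12) are added, the terms containing $\Delta\bar f_n$ cancel, and

$$\Lambda_{n+1}\le\Lambda_n-\tfrac14\kappa_nG_n+O(\varepsilon_n).$$

By (3.11), $\Lambda_n\ge W_n+\frac12\mu_n^3S_n-O(1)$. Therefore

$$W_n=O(1),\qquad S_n=O(\mu_n^{-3}),\qquad\sum_n\kappa_nG_n<\infty. \tag{3.13}$$

For every $v\in E$ we have $\|Q_E\zeta_n\|\le\|\zeta_n-v\|$, and hence

$$W_n\ge\tfrac12\|x_n\|^2-\tfrac12\|v\|^2+\langle q_n+\mu_n(\bar f_n+h_n),\ x_n-v\rangle.$$

Since $E$ and $\{q_n\}$ are bounded, (3.7) follows.

*Step 5: strong convergence.* Fix $j$, and let $I_j=\{n:\chi_{n,j}=1\}$. On $I_j$ we have $G_n\ge20^{-j}$, so (3.13) gives

$$\sum_{n\in I_j}\kappa_n<\infty.$$

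As $\|\Delta p_{n,j}\|\le D\kappa_n\chi_{n,j}$, the anchor $p_{n,j}$ converges strongly to a point $p_j$.

Since $\sum\kappa_n=\infty$, infinitely many indices lie outside $I_j$. For large $n$, let $m=m(n)$ be the largest such index not exceeding $n$. Then $m(n)\to\infty$. Eventually $2^j\le\mu_m$, and so $\|x_m-p_{m,j}\|\le2^{-j}$. Consequently

$$\|x_n-p_{m,j}\|\le2^{-j}+D\kappa_m+D\sum_{l\in I_j,\ l>m}\kappa_l.$$

It follows that $\limsup_n\|x_n-p_j\|\le2^{-j}$. Since $j$ is arbitrary, $\{x_n\}$ is a Cauchy sequence. Let $x\in E$ be its limit.

*Step 6: weak cluster points.* Let $f$ be a weak cluster point of $\{\bar f_n\}$. Fix $e\in X$ and a number $a>\sup_{f'\in\Phi(x)}\langle f',e\rangle$. By upper hemicontinuity, there is $t>0$ such that $\langle f',e\rangle\le a$ whenever $f'\in\Phi(\xi)$ and $\|\xi-x\|\le t$.

The proportion of sample points farther than $t$ from $x$ is at most $2(S_n+\|x_n-x\|^2)/t^2$, which tends to zero. The sample values are bounded, so $\langle f,e\rangle\le a$. Since $\Phi(x)$ is closed and convex, the separation theorem gives $f\in\Phi(x)$. ∎

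**THEOREM 3.1.** *Assume (H1)–(H4) and (3.1). Then admissible steps for Algorithm 3.1 exist. For every such choice of steps, every starting point and all permitted selections, $u_n$ converges strongly to a point $u$. There are $w\in T(u)$ and $y\in V(u)$ such that $(u,w,y)$ solves (2.1), and hence (2.2) is solvable. Moreover,*

$$\sup_{v\in K_0}\langle w_n+Ay_n,\ g(u_n)-v\rangle=O(1/\mu_n). \tag{3.14}$$

*If $\omega(t)=O(t^\nu)$ with $1/2<\nu\le1$, the steps (3.3) may be used, and the right side of (3.14) is $O(n^{-s})$.*

**Proof.** The modulus $\omega_1(t)=\omega(\ell t)+|c|t$ satisfies (3.1). It is also $O(t^\nu)$ near zero when $\omega$ is. Thus Lemma 3.2 supplies the steps.

By (H1) and (H2), $F$ restricted to $K_0$ has all the properties required of $\Phi$. By (H3),

$$\operatorname{dist}(Ay_n,AV(u'))\le\omega(\|u_n-u'\|)\quad\text{for every }u'\in H. \tag{3.15}$$

Taking $u'=u_0$ shows that $\{h_n\}$ is bounded. Lemma 3.3 now gives $x_n\to x$, and so $u_n\to u=g^{-1}(x)$. It also gives (3.14), because $\bar f_n+h_n=w_n+Ay_n$.

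The set $AV(u)$ is compact. By (3.15) with $u'=u$, there is a subsequence along which $Ay_n\to Ay$ for some $y\in V(u)$. Along a further subsequence, $\bar f_n$ converges weakly to some $f\in F(x)$. Then $w=f+cx\in T(u)$. Since $g(u_n)=x_n$ converges strongly, we may pass to the limit in (3.14) for each fixed $v\in K_0$. Lemma 3.1 completes the proof. ∎

We next show that (3.1) is necessary even for existence.

**THEOREM 3.2.** *Let $\omega$ be a modulus for which (3.1) fails. Then some problem (2.1) with $H=\mathbb R^3$, $T=0$, $g=A=I$ and $K$ a closed ball satisfies (H1)–(H4) with $c=0$ and modulus $\omega$, but has no solution.*

*Consequently, all problems satisfying (H1)–(H4) with a given modulus are solvable if and only if that modulus satisfies (3.1).*

**Proof.** Since $\omega$ is nondecreasing and (3.1) fails, there is $\epsilon>0$ such that $\omega(t)\ge\epsilon\sqrt{2\min\{t,1\}}$ for all $t\ge0$. Put

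$$K=\{v:\|v\|\le2\},\qquad V(u)=\{\epsilon e:\ \|e\|=1,\ \langle e,u\rangle\ge-1\}.$$

The values of $V$ are nonempty and compact. Only (H3) needs verification.

Let $\epsilon e\in V(u)$, let $u'\in\mathbb R^3$, and put $d=u'-u$. If $\langle e,u'\rangle\ge-1$, we keep the same value. Otherwise $\langle e,d\rangle<0$, and the number $\tau=-1/\langle e,u'\rangle$ satisfies

$$\frac1{1+\|d\|}\le\tau<1.$$

Choose a unit vector $e^\perp$ orthogonal to both $e$ and $u'$, with its sign chosen so that $\langle e^\perp,d\rangle\ge0$. Set

$$e'=\tau e+\sqrt{1-\tau^2}\,e^\perp.$$

Then $\|e'\|=1$ and $\langle e',u'\rangle=-1$, so $\epsilon e'\in V(u')$. Furthermore,

$$\langle e'-e,d\rangle=(\tau-1)\langle e,d\rangle+\sqrt{1-\tau^2}\,\langle e^\perp,d\rangle\ge0,$$

$$\|e'-e\|^2=2(1-\tau)\le2\min\{\|d\|,1\}.$$

This proves (H3).

If $u$ and $y=\epsilon e\in V(u)$ solved (2.1), testing with $v=-2e$ would give $\langle e,u\rangle\le-2$. This contradicts the definition of $V(u)$. The last assertion now follows from Theorem 3.1. ∎

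Finally, we obtain convergence of all four sequences. By Lemma 2.2, the next theorem applies to every problem covered by (1.1).

**THEOREM 3.3.** *Assume (H1), (H2), (H3′) and (H4), and let $\rho>0$. Then the sequences $z_n,u_n,w_n,y_n$ of Algorithm 3.2 converge strongly to a solution $z,u,w,y$ of (2.2), and $(u,w,y)$ solves (2.1).*

**Proof.** Write $\Delta x_n=(d^1,d^2,d^3,d^4)$. The selection rule gives $\|\Delta y_n\|\le\eta\ell\|d^1\|$. In $\langle\Delta h_n,\Delta x_n\rangle$, the terms containing $d^3$ cancel. Therefore

$$\langle\Delta h_n,\Delta x_n\rangle\ge c\|d^1\|^2-2\gamma\|d^1\|\|d^4\|+\lambda\|d^4\|^2\ge\lambda\left(\eta\ell\|d^1\|-\|d^4\|\right)^2\ge0.$$

Also, $\{h_n\}$ is bounded and $\|\Delta h_n\|\le L\|\Delta x_n\|$ for a constant $L$. Thus (3.6) holds with a linear modulus. The steps are those of (3.3) with $s=1/10$. By (H1) and (H2), all parts of Lemma 3.3 apply.

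Hence $x_n\to x=(x^1,x^2,x^3,x^4)$ and $u_n\to u=g^{-1}(x^1)$. Taking $v=(x_n^1,x_n^2,x_n^3,y_n)$ in (3.7) gives $\|x_n^4-y_n\|\to0$. So $y_n\to y:=x^4$. Since $\operatorname{dist}(y_n,V(u))\le\eta\|u_n-u\|$, we have $y\in V(u)$.

Let $(0,f,0,0)$ be a weak cluster point of $\{\bar f_n\}$, so that $f\in F(x^2)$. Pass to the limit in (3.7), varying one coordinate of the test point at a time. We obtain

$$\begin{aligned}\langle cx^1+x^3+Ay,\ v-x^1\rangle&\ge0&&(v\in K_0),\\ \langle f-x^3,\ v-x^2\rangle&\ge0&&(v\in B_1),\\ \langle x^2-x^1,\ v-x^3\rangle&\ge0&&(v\in B_2).\end{aligned}\tag{3.16}$$

Suppose that $e=x^1-x^2\ne0$. The third inequality gives $\langle x^3,e\rangle=R'\|e\|$. The second, with $v=x^1$, then gives $\langle f,e\rangle\ge R'\|e\|$. This is impossible because $\|f\|<R'$.

Thus $x^2=x^1$, which is an interior point of $B_1$. The second inequality now forces $x^3=f$. Hence $w_n\to w:=f+cx^1\in T(u)$, and $z_n\to z:=g(u)-\rho(w+Ay)$. The first inequality in (3.16) and Lemma 3.1 finish the proof. ∎

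**REMARK 3.1.** The inequality $\gamma\eta\ell\le c$ in (H3′) cannot be relaxed by any factor greater than one. Let $K$ be the unit ball of the space of square-summable sequences. For $0<\epsilon\le1$, the Kakutani-type map

$$N(x)=(\epsilon(1-\|x\|),x_1,x_2,\dots)$$

sends $K$ into itself, is $\sqrt{1+\epsilon^2}$-Lipschitz and has no fixed point; see [16]. Special Case III of Section 2 then gives an unsolvable problem with $c=\gamma=\ell=1$ and $\eta=\sqrt{1+\epsilon^2}$.

**REMARK 3.2.** A change of algorithm is necessary. Let $K$ be the unit disc in $\mathbb R^2$, let $J$ be the rotation through a right angle, and take $T=I+J$, $g=V=I$ and $A=-I$. Theorem 3.3 applies, and $u=0$ is the only solution. Algorithm 3.1 of [1] becomes $u_{n+1}=P_K(u_n-\rho Ju_n)$. For every $\rho>0$ this satisfies $\|u_{n+1}\|\ge\|u_n\|$, so it fails from every nonzero starting point.

The wider scope has a cost. With the steps (3.3), our algorithms store $O(n^{2/3})$ samples. The estimate (3.14) concerns the residual rather than the distance to the limit, and we do not claim that its exponent is optimal. When (1.1) holds, the linearly convergent iteration of [1] remains preferable.
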